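# When Does Measurability Give Continuity? Markov Decision Processes with Uncountably Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process with finitely many actions can always be made continuous by refining the Polish topology of its state space, and its bisimilarity metric is therefore separable. Both statements can fail when the actions form a continuum. We determine exactly which transition laws retain each of them for every bounded measurable state reward. Under a weak regularity hypothesis, which is also necessary, the answers are domination conditions. Continuity can be arranged precisely when the law of the next state is dominated, piecewise and up to a small error, by a kernel depending only on the state plus a kernel depending only on the action. The metric is always separable precisely when the differences between the laws at two states are dominated in this way by the states alone. One dichotomy for families of measures yields both results. In particular, for linear control $x+a+\xi$, both properties hold if the noise $\xi$ has a density and both fail otherwise.

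## 1 Introduction

Bisimilarity metrics measure how far two states of a probabilistic system are from behaving alike. They were developed for labelled Markov processes [1, 2] and then for Markov decision processes (MDPs) with continuous rewards and weakly continuous kernels [3].

Ferns, Precup and Knight [4] described the MDP metric by a family of functional expressions and removed the continuity assumptions. They did so by a change of topology: any countable family of Markov kernels on a Polish space becomes weakly continuous in some finer Polish topology with the same Borel sets. The metric is continuous in the new topology. Hence, however irregular the reward, the states can be grouped into countably many measurable cells of arbitrarily small behavioural diameter.

Most control problems on continuous state spaces also have continuous actions. The refinement in [4] handles one kernel at a time, so it cannot simply be repeated for all of them. We ask for which dynamics its conclusions nevertheless survive.

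Three deterministic systems with real states and actions in $[0,1]$ show what can happen. If the next state is $a$, both continuity and separability survive for every state reward. If it is $\max(a,x)$, continuity survives but separability does not. If it is $x+a$, neither survives. All three systems are Lipschitz, so their usual regularity does not explain the difference.

Our contributions are the following.

1. We characterize the Borel transition laws whose kernels can all be made continuous together with any given state reward (Theorem 3).
2. We characterize the Borel transition laws whose bisimilarity metric is separable for every state reward (Theorem 4).
3. We decide both questions for control with additive noise, and the second for continuous deterministic control. We also show that Schäl's setwise continuous models [5] become weakly continuous models after a change of topology on the states.

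Section 2 collects definitions and known results. Section 3 proves the two characterizations, and Section 4 applies them. Section 5 discusses related work and open questions.

## 2 Background

We write $\mathbb P(X)$ for the probability measures on $X$ and $\mu(f)$ for the integral of $f$ against $\mu$. When $X$ has a topology, $\mathbb P(X)$ carries the corresponding weak topology.

### 2.1 Polish Topologies on Standard Borel Spaces

**Definition 1.** A topology on a standard Borel space is *admissible* if it is Polish and generates the given $\sigma$-algebra.

The following facts are 13.5, 13.3, 28.7 and 28.8 of [6]. The third is the Kunugui–Novikov theorem.

**Theorem 1.** *Let $X$ be a standard Borel space and $Z$ a Polish space.*

1. *Given countably many Borel subsets of $X$, every admissible topology has a zero-dimensional admissible refinement in which they are clopen.*
2. *An increasing sequence of admissible topologies generates an admissible topology.*
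3. *A Borel set $E\subseteq X\times Z$ with open sections $E_x$ is a countable union of sets $X_n\times V_n$, with $X_n$ Borel and $V_n$ open.*
4. *A Borel set $E\subseteq X\times Z$ with compact sections $E_x$ has a Borel projection to $X$ and contains the graph of a Borel map defined on that projection.*

By the first part, countably many admissible topologies have a common admissible refinement, and countably many real Borel functions can be made continuous at once. We use this freely.

**Definition 2.** A pseudometric on $X$ *admits aggregation* if, for every $\epsilon>0$, there is a countable Borel partition of $X$ into sets of diameter at most $\epsilon$.

This is equivalent to being continuous for some admissible topology. In one direction, make the cells for $\epsilon=1,\frac12,\frac13,\dots$ open. In the other, cover $X$ by countably many small balls. Such a pseudometric is separable.

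### 2.2 Markov Decision Processes and Functional Expressions

**Definition 3.** Let $S$ and $A$ be nonempty standard Borel spaces. A *transition law* is a Borel map $P:A\times S\to\mathbb P(S)$, written $P_a(x)$. A *reward* is a Borel map $r:A\times S\to[0,1]$, written $r_a(x)$. It is a *state reward* if it does not depend on $a$.

For a bounded Borel function $g$ on $S$, let $P[g]$ denote the function $(a,x)\mapsto P_a(x)(g)$. We abbreviate $P[1_B]$ to $P[B]$.

Fix $c\in(0,1)$. The functional expressions of [4] are generated by
$$f::=\mathbf 0\mid \mathbf 1-f\mid\langle a\rangle f\mid\max(f,f)\mid f\oplus q,$$
where $a\in A$ and $q\in\mathbb Q\cap[0,1]$. They are interpreted as functions $S\to[0,1]$, with $f\oplus q=\min(f+q,1)$ and
$$\langle a\rangle f(x)=(1-c)\,r_a(x)+c\,P_a(x)(f).$$
This is the normalization used in the proof of Theorem 10 of [4]. The expressions induce the pseudometric
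$$d(x,y)=\sup_f|f(x)-f(y)|.$$

For a bounded lower semicontinuous pseudometric $h$ on a Polish space, let $\mathfrak K(h)(\mu,\mu')$ be the infimum of $\pi(h)$ over couplings $\pi$ of $\mu$ and $\mu'$. We use three standard consequences of Prohorov's theorem: the infimum is attained, it is lower semicontinuous in $(\mu,\mu')$, and $\mathfrak K(h_n)\uparrow\mathfrak K(h)$ when continuous $h_n$ increase to $h$. The fixed-point equation for the bisimilarity metric is
$$h(x,y)=\sup_{a\in A}\Big((1-c)|r_a(x)-r_a(y)|+c\,\mathfrak K(h)(P_a(x),P_a(y))\Big).\tag{1}$$

A *bisimulation* is an equivalence relation such that, under each action, related states have the same reward and give the same probability to every Borel union of classes. *Bisimilarity* is the largest bisimulation.

The next statement combines Corollary 3 and Theorems 7 and 10 of [4].

**Theorem 2.** *If $A$ is finite, some admissible topology on $S$ makes every $r_a$ and every $P_a$ continuous. In any such topology, $d$ is continuous and solves (1), and its kernel is bisimilarity.*

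### 2.3 Functions of a State and an Action

For a bounded function $g$ on $A\times S$, put
$$e_g(x,y)=\sup_{a\in A}|g(a,x)-g(a,y)|.$$

**Definition 4.** A bounded Borel function $g$ on $A\times S$ is *potentially continuous* if it is jointly continuous for some admissible topologies on $A$ and $S$. It is *potentially equicontinuous* if $e_g$ admits aggregation.

**Lemma 1.** *Let $g$ be a bounded Borel function on $A\times S$.*

1. *If $g$ is continuous in one variable for some admissible topology on that factor, then $g$ is potentially continuous.*
2. *The function $g$ is potentially equicontinuous if and only if $e_g$ is separable.*
3. *Each class in Definition 4 is a vector space closed under uniform limits, and the second is contained in the first.*

*Proof.* For part 1, apply Theorem 1(3) to the preimages of the rational open intervals, and make the resulting sets $X_n$ open.

For the nontrivial direction of part 2, let $(x_n)$ be $e_g$-dense. Choose a countable $A_0\subseteq A$ over which the supremum already equals $e_g(x_m,x_n)$ for all $m,n$. By density, the supremum over $A_0$ equals $e_g$ everywhere. Thus $e_g$-balls are Borel, and countably many balls of any given radius cover $S$.

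Part 3 follows by taking common refinements and using part 1. ∎

Every state reward is potentially equicontinuous. In contrast, the reward $1_{\{a=x\}}$ on $[0,1]^2$ is not potentially continuous, since a rectangle inside the diagonal has at most one point. Such a reward defeats a change of topology whatever the dynamics. This is why our questions are posed for state rewards.

**Definition 5.** A *test family* is a countable set $\mathcal G$ of Borel functions $S\to[0,1]$ such that $\inf_{g\in\mathcal G}m(|g-1_B|)=0$ for every finite measure $m$ and every Borel set $B$.

Every admissible topology has a test family of continuous functions. Take $\min(1,n\operatorname{dist}(\cdot,S\setminus U))$, where $n\in\mathbb N$ and $U$ ranges over finite unions of sets from a countable base. From now on, $\mathcal G$ is an arbitrary fixed test family.

## 3 Changing the Topology for Uncountably Many Actions

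Each characterization has two parts. The first concerns only the countably many test functions, and it is automatic in weakly continuous models with compact action sets (Corollary 1). The second is a domination condition that mentions no topology.

### 3.1 When Can All the Kernels Be Made Continuous?

**Definition 6.** A transition law $P$ is *split* if there are Markov kernels $\lambda:S\to\mathbb P(S)$ and $\nu:A\to\mathbb P(S)$ with the following property. For every $\epsilon>0$, countably many Borel rectangles cover $A\times S$, and each has a constant $C$ such that
$$P_a(x)(B)\le C\big(\lambda(x)(B)+\nu(a)(B)\big)+\epsilon\tag{2}$$
for all $(a,x)$ in that rectangle and all Borel $B\subseteq S$.

Informally, the state and the action each propose a distribution for the next state, and their interaction can only reweight these proposals.

**Theorem 3.** *For a transition law $P$, the following are equivalent.*

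1. *For every state reward $r$, some admissible topology on $S$ makes $r$ and every $P_a$ continuous.*
2. *$P[B]$ is potentially continuous for every Borel $B\subseteq S$.*
3. *Any admissible topologies on $A$ and $S$ have admissible refinements $\sigma,\tau$ for which $P:(A,\sigma)\times(S,\tau)\to\mathbb P(S,\tau)$ is continuous.*
4. *$P[g]$ is potentially continuous for every $g\in\mathcal G$, and $P$ is split.*

The proof uses three lemmas. The first is the iteration of [4], carried out in two variables. For later use, we allow the available actions to depend on the state.

**Lemma 2.** *Let $\Gamma\subseteq A\times S$ and $P:\Gamma\to\mathbb P(S)$ be Borel. Suppose that, for every Borel $B$, the function $P[B]$ is continuous on $\Gamma$ for some admissible topologies $\sigma_B,\tau_B$. Then any admissible $\sigma_0,\tau_0$ have admissible refinements $\sigma,\tau$ for which $P:\Gamma\to\mathbb P(S,\tau)$ is continuous. If every $\sigma_B$ equals $\sigma_0$, one may take $\sigma=\sigma_0$.*

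*Proof.* We may assume that $\tau_0$ is zero-dimensional. Given $\sigma_n$ and $\tau_n$, choose a countable algebra $\mathcal C_n$ of $\tau_n$-clopen sets that is a base for $\tau_n$ and contains the earlier algebras. Choose admissible $\sigma_{n+1}$ and zero-dimensional admissible $\tau_{n+1}$ refining $\sigma_n,\tau_n$ and all $\sigma_B,\tau_B$ with $B\in\mathcal C_n$. In the special case, keep $\sigma_n=\sigma_0$.

Let $\sigma,\tau$ be the topologies generated by these sequences. The algebra $\mathcal C=\bigcup_n\mathcal C_n$ is a base for $\tau$, and $P[B]$ is continuous for each $B\in\mathcal C$. Every $\tau$-open set $U$ is an increasing union of members of $\mathcal C$, so $P[U]$ is lower semicontinuous. The Portmanteau theorem gives the result. ∎

The next lemma is the main step. When domination fails, it produces a single Borel set that witnesses the failure on uncountably many points. Let $Y=2^{\mathbb N}$ be Cantor space. Recall that weak convergence on $Y$ is convergence on clopen sets, and that every Borel set can be approximated by clopen sets in any finite measure.

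**Lemma 3.** *Let $Z$ be a Polish space, $T$ a set and $\epsilon>0$. For $t\in T$, let $Q_t,Q'_t:Z\times Z\to\mathbb P(Y)$ be continuous, and put $D_t=Q_t-Q'_t$. Call $V\subseteq Z$ **controlled** if there are measures $(m_z)_{z\in V}$ on $Y$, of uniformly bounded mass, such that*
$$|D_t(z,z')(B)|\le m_z(B)+m_{z'}(B)+\epsilon$$
*for all $t\in T$, $z,z'\in V$ and Borel $B$. No measurability of $V$ or of $z\mapsto m_z$ is required. Then at least one of the following holds.*

*(a) $Z$ is a countable union of controlled sets.*

*(b) There are a Borel set $B\subseteq Y$ and points $z_\alpha\in Z$, for $\alpha\in2^{\mathbb N}$, such that*
$$\sup_t|D_t(z_\alpha,z_\beta)(B)|\ge\epsilon/4$$
*whenever $\alpha<\beta$ lexicographically.*

*Proof.* Suppose that (a) fails. Let $N$ be the union of all open sets that are countable unions of controlled sets. By the Lindelöf property, $N$ is itself such a union, so $W=Z\setminus N$ is nonempty.

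If an open set $G$ meets $W$, then $G\cap W$ is not controlled. Otherwise $G=(G\cap N)\cup(G\cap W)$ would be a countable union of controlled sets and would lie in $N$.

List the finite binary words as $s_1,s_2,\dots$ in order of nondecreasing length. Let $L_0$ consist of the empty word, and obtain $L_n$ from $L_{n-1}$ by replacing $s_n$ with its children $s_n0$ and $s_n1$. Each $\alpha\in2^{\mathbb N}$ has exactly one prefix $\alpha[n]$ in $L_n$. Fix a complete metric on $Z$, and put $\eta_n=\epsilon2^{-n-2}$.

We construct open sets $G^n_u$ meeting $W$, for $u\in L_n$, together with indices $t_n\in T$ and clopen sets $O_n,B_n\subseteq Y$. We start from $G^0_\emptyset=Z$ and $B_0=\emptyset$. For $n\ge1$ we require:

- (i) $G^n_u$ has diameter at most $1/n$, and its closure lies in $G^{n-1}_v$, where $v$ is the prefix of $u$ in $L_{n-1}$;
- (ii) $B_n\triangle B_{n-1}\subseteq O_n$;
- (iii) $|D_{t_n}(z,z')(B_n)|>\epsilon/2$ on $G^n_{s_n0}\times G^n_{s_n1}$;
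- (iv) $(Q_{t_k}+Q'_{t_k})(z,z')(O_n)<\eta_n$ on $G^n_u\times G^n_v$, whenever $k<n$ and $u,v\in L_n$ are not both children of $s_n$.

At step $n$, write $s=s_n$. Pick $z_u\in G^{n-1}_u\cap W$ for each $u\in L_{n-1}\setminus\{s\}$, and let $J$ be the set of these points. For $z\in G^{n-1}_s\cap W$, define
$$m_z=\frac1{\eta_n}\sum_{k<n}\ \sum_{w,w'\in J\cup\{z\}}(Q_{t_k}+Q'_{t_k})(w,w').$$
These measures have uniformly bounded mass. Since $G^{n-1}_s\cap W$ is not controlled, it contains points $z_{s0},z_{s1}$ such that
$$|D_{t_n}(z_{s0},z_{s1})(O_n)|>m_{z_{s0}}(O_n)+m_{z_{s1}}(O_n)+\epsilon\tag{3}$$
for some $t_n\in T$ and some Borel set $O_n$. The inequality is strict, so we may take $O_n$ clopen.

The left side of (3) is at most $1$. Hence $m_{z_{s0}}(O_n)<1$ and $m_{z_{s1}}(O_n)<1$, which gives the inequalities of (iv) at the points $(z_u,z_v)$.

The values of $D_{t_n}(z_{s0},z_{s1})$ on $B_{n-1}\cup O_n$ and on $B_{n-1}\setminus O_n$ differ by more than $\epsilon$. Let $B_n$ be one of these two sets on which the absolute value exceeds $\epsilon/2$. This gives (ii), and it gives (iii) at $(z_{s0},z_{s1})$.

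We have finitely many strict inequalities involving clopen sets, so they persist on small neighbourhoods $G^n_u$ of the points $z_u$. Choosing these to satisfy (i) completes the step.

Let $z_\alpha$ be the unique point of $\bigcap_nG^n_{\alpha[n]}$, and let $B=\limsup_nB_n$. By (ii), $B\triangle B_k\subseteq\bigcup_{n>k}O_n$. Suppose that $\alpha<\beta$ have longest common prefix $s_k$. Then $\alpha[k]=s_k0$ and $\beta[k]=s_k1$. For $n>k$, the words $\alpha[n]$ and $\beta[n]$ are not both children of $s_n$. Therefore (iii) and (iv) give
$$|D_{t_k}(z_\alpha,z_\beta)(B)|\ge\frac\epsilon2-\sum_{n>k}\eta_n\ge\frac\epsilon4.\qquad∎$$

The measures in alternative (a) need not depend measurably on the point. Compactness repairs this.

**Lemma 4.** *Let $Z_1,Z_2$ be Polish spaces. Let $D_t(z_1,z_2)$ be finite signed measures on $Y$ whose value on each clopen set is continuous in $(z_1,z_2)$. Suppose that $V_i\subseteq Z_i$ and that measures $(m^i_z)_{z\in V_i}$ of mass at most $C$ satisfy*
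$$D_t(z_1,z_2)(B)\le m^1_{z_1}(B)+m^2_{z_2}(B)+\epsilon\tag{4}$$
*for all $t$, all $z_i\in V_i$ and all Borel $B$. Then (4) holds on $\overline{V_1}\times\overline{V_2}$ for some Borel families of measures of mass at most $C$.*

*Proof.* The space $M$ of measures on $Y$ of mass at most $C$ is compact and metrizable. Let $\Delta_i\subseteq Z_i\times M$ be the closure of the graph of $m^i$. For clopen $B$, inequality (4) is a closed condition, so it holds on $\Delta_1\times\Delta_2$. By approximation it holds there for all Borel $B$. Since $M$ is compact, $\Delta_i$ has compact sections and projects onto $\overline{V_i}$. Apply Theorem 1(4). ∎

*Remark 1.* Regard $S$ as a Borel subset of $Y$. Suppose that $m^1,m^2,\dots$ are Borel families of measures on $Y$, defined on Borel subsets of one space, with masses bounded by constants $C_j\ge1$. Extend each family by zero, restrict $\sum_j2^{-j}m^j/C_j$ to $S$, and put the missing mass on a fixed state. This gives one Markov kernel $\lambda$ with $m^j\le2^jC_j\lambda$ on subsets of $S$, for every $j$.

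*Proof (Theorem 3).* For $3\Rightarrow1$, start from a topology in which $r$ is continuous. For $1\Rightarrow2$, take $r=1_B$. Then $P[B]$ is continuous in the state, and Lemma 1(1) applies. The implication $2\Rightarrow3$ is Lemma 2.

$2\Rightarrow4$. The assertion about $\mathcal G$ follows from Lemma 1(3), since bounded Borel functions are uniform limits of simple ones.

Regard $S$ as a Borel subset of $Y$. Choose admissible topologies on $A$ and $S$ making $P[O\cap S]$ continuous for each of the countably many clopen sets $O\subseteq Y$. Then $P$ is a continuous map from $Z=A\times S$ to $\mathbb P(Y)$. Fix $\epsilon>0$ and apply Lemma 3 with a single index and
$$Q\big((a,x),(a',x')\big)=P_a(x'),\qquad Q'\big((a,x),(a',x')\big)=P_a(x).$$

Suppose that (b) holds, with $z_\alpha=(a_\alpha,x_\alpha)$. Since $P[B\cap S]$ is potentially continuous, $Z$ is covered by countably many rectangles on which it oscillates by less than $\epsilon/4$. One rectangle contains $z_\alpha$ and $z_\beta$ for some $\alpha<\beta$. It then also contains $(a_\alpha,x_\beta)$, which contradicts (b). So (a) holds.

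Let $V$ be a controlled set, with projections $V_1\subseteq A$ and $V_2\subseteq S$. For $a\in V_1$, choose $z(a)\in V$ with first coordinate $a$. For $x\in V_2$, choose $z'(x)\in V$ with second coordinate $x$. Control at the pair $(z(a),z'(x))$ gives
$$P_a(x)(B)\le\big(P(z(a))+m_{z(a)}\big)(B)+m_{z'(x)}(B)+\epsilon.$$
By Lemma 4, a bound of the same form holds on $\overline{V_1}\times\overline{V_2}$ with Borel families. Countably many such rectangles cover $Z$. Do this for $\epsilon=1,\frac12,\frac13,\dots$, and apply Remark 1 separately to the families indexed by states and to those indexed by actions. This produces $\lambda$ and $\nu$.

$4\Rightarrow2$. Integrating (2) over the level sets of a Borel function $\varphi:S\to[0,1]$ shows that (2) also holds with $\varphi$ in place of $B$. Fix a Borel set $B$. Choose admissible topologies in which all the rectangles for $\epsilon=1,\frac12,\frac13,\dots$ are open and in which, for every $g\in\mathcal G$, the functions
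$$P[g],\qquad x\mapsto\lambda(x)(|g-1_B|),\qquad a\mapsto\nu(a)(|g-1_B|)$$
are continuous.

Given $(a,x)$ and $\epsilon=1/k$, take a rectangle containing $(a,x)$, with constant $C$. Choose $g\in\mathcal G$ such that $C(\lambda(x)+\nu(a))(|g-1_B|)<\epsilon$. This inequality persists on a neighbourhood of $(a,x)$ inside the rectangle, and there $|P[B]-P[g]|<2\epsilon$. Since $P[g]$ is continuous and $k$ is arbitrary, $P[B]$ is continuous at $(a,x)$. ∎

If these conditions hold and $r$ is any potentially continuous reward, then $r$ and $P$ can be made jointly continuous together. A limiting argument then confirms that $d$ is still the bisimilarity metric.

**Proposition 1.** *Suppose that $r$ and $P$ are jointly continuous for admissible topologies. Then $d$ is the unique bounded lower semicontinuous pseudometric solving (1), and its kernel is bisimilarity.*

*Proof.* By structural induction, the value of an expression is jointly continuous in its labels and the state. The modal step uses the weak continuity of $(a,b,x)\mapsto\delta_b\otimes P_a(x)$, where $b$ is the tuple of inner labels. Thus expressions with labels in a countable dense set $A_0$ already induce $d$.

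Let $\rho_n$ be the metric of Theorem 2 for the first $n$ actions of $A_0$. These are continuous and increase to $d$, so $d$ is lower semicontinuous. Taking the supremum of their fixed-point equations gives (1) with $A_0$ in place of $A$. The quantity under the supremum is lower semicontinuous in $a$, so $A_0$ may be replaced by $A$. Uniqueness holds because the right side of (1) is a $c$-contraction in the uniform norm.

If $d(x,y)=0$, then the rewards at $x$ and $y$ agree, and an optimal coupling of $P_a(x)$ and $P_a(y)$ is concentrated on the kernel of $d$. Hence that kernel is a bisimulation. Conversely, induction shows that every expression is constant on the classes of any bisimulation. ∎

### 3.2 When Is the Bisimilarity Metric Separable?

Proposition 1 gives only lower semicontinuity, and $d$ may fail to be separable. In that case uncountably many states lie at mutual distances bounded away from zero, so no countable aggregation achieves arbitrary accuracy.

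**Definition 7.** A transition law $P$ has *dominated differences* if there is a Markov kernel $\lambda:S\to\mathbb P(S)$ with the following property. For every $\epsilon>0$, countably many Borel sets $V$ cover $S$, and each has a constant $C$ such that
$$|P_a(x)(B)-P_a(y)(B)|\le C\big(\lambda(x)(B)+\lambda(y)(B)\big)+\epsilon\tag{5}$$
for all $x,y\in V$, all $a\in A$ and all Borel $B\subseteq S$.

Informally, an action may send mass where the state's proposal does not, but it must do so in nearly the same way from all states of a piece.

**Theorem 4.** *For a transition law $P$, the following are equivalent.*

1. *The pseudometric $d$ is separable for every state reward.*
2. *$P[B]$ is potentially equicontinuous for every Borel $B\subseteq S$.*
3. *For every potentially equicontinuous reward, some admissible topology on $S$ makes $d$, every $r_a$ and every $P_a$ continuous.*
4. *$P[g]$ is potentially equicontinuous for every $g\in\mathcal G$, and $P$ has dominated differences.*

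*These conditions imply those of Theorem 3.*

The family $\{P_a(x):a\in A\}$ need not be tight. Passing from single sets to infinite partitions therefore takes an argument, which domination supplies.

**Lemma 5.** *Condition 4 of Theorem 4 implies condition 2. It also implies that, for every countable Borel partition $(B_i)_{i\ge1}$ of $S$, the pseudometric*
$$e(x,y)=\sup_a\sum_i|P_a(x)(B_i)-P_a(y)(B_i)|$$
*admits aggregation.*

*Proof.* Fix $\epsilon$ and a piece $V$ from Definition 7, with constant $C$. For $x,y\in V$ and $a\in A$, put $D=P_a(x)-P_a(y)$. Apply (5) on the two parts of a Hahn decomposition and integrate over level sets. This gives
$$|D|(\varphi)\le C\lambda(x)(\varphi)+C\lambda(y)(\varphi)+2\epsilon\tag{6}$$
for every Borel $\varphi:S\to[0,1]$, where $|D|$ is the total variation measure.

Let $B$ be Borel. Partition $V$ according to the first $g\in\mathcal G$ with $C\lambda(x)(|g-1_B|)<\epsilon$. Subdivide each part into countably many Borel sets of $e_{P[g]}$-diameter at most $\epsilon$. For $x,y$ in one of these sets, (6) gives
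$$|D(B)|\le|D(g)|+|D|(|g-1_B|)\le5\epsilon.$$
This proves condition 2.

Now partition $V$ according to the least $N\ge1$ with $C\lambda(x)(\bigcup_{i>N}B_i)<\epsilon$. Using condition 2, subdivide each part into countably many Borel sets whose $e_{P[B_i]}$-diameter is at most $\epsilon/N$ for all $i\le N$. On each of these, the first $N$ terms of the sum contribute at most $\epsilon$. By (6), the rest contribute at most $4\epsilon$. ∎

*Proof (Theorem 4).* Condition 2 implies condition 2 of Theorem 3, by Lemma 1(3). The implication $3\Rightarrow1$ is immediate.

$1\Rightarrow2$. For the reward $1_B$ we have
$$\langle a\rangle\langle a\rangle\mathbf 0(x)-\langle a\rangle\mathbf 0(x)=c(1-c)P_a(x)(B).$$
Hence $c(1-c)\,e_{P[B]}\le2d$, and Lemma 1(2) applies.

$2\Rightarrow4$. The assertion about $\mathcal G$ follows from Lemma 1(3). Regard $S$ as a Borel subset of $Y$. Give it an admissible topology making $e_{P[O\cap S]}$ continuous for every clopen $O\subseteq Y$. Apply Lemma 3 with
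$$Z=S,\qquad T=A,\qquad Q_a(x,y)=P_a(x),\qquad Q'_a(x,y)=P_a(y).$$
Alternative (b) would give uncountably many states at mutual $e_{P[B\cap S]}$-distance at least $\epsilon/4$, contrary to condition 2. So $S$ is a countable union of controlled sets.

For each such set $V$, apply Lemma 4 with $V_1=V_2=V$ to the signed measures $\pm D_a$. Combining the resulting Borel families for $\epsilon=1,\frac12,\frac13,\dots$ by Remark 1 gives (5).

$4\Rightarrow3$. Let $d_n$ be the pseudometric induced by expressions of modal depth at most $n$. We show by induction that $d_n$ admits aggregation, starting from $d_0=0$.

The propositional operations are nonexpansive, so
$$d_{n+1}(x,y)\le e_r(x,y)+\sup_{a,f}|P_a(x)(f)-P_a(y)(f)|,$$
where $f$ ranges over expressions of depth at most $n$. Take a countable Borel partition into sets of $d_n$-diameter at most $\epsilon$. Each such $f$ is within $\epsilon$ of a $[0,1]$-valued function that is constant on the cells. Therefore $d_{n+1}\le e_r+e+2\epsilon$, with $e$ as in Lemma 5. Both $e_r$ and $e$ admit aggregation, so $S$ has a countable Borel partition into sets of $d_{n+1}$-diameter at most $4\epsilon$. This completes the induction.

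Replacing by $\mathbf 0$ every modal subexpression that lies beneath $n$ modalities changes the value of an expression by at most $c^n$. Thus $d\le d_n+2c^n$, and $d$ admits aggregation. Choose an admissible topology making $d$ and $e_r$ continuous. By Lemma 5, the conditions of Theorem 3 hold, so a further refinement makes every $P_a$ continuous. ∎

## 4 Applying the Criteria

### 4.1 Weakly Continuous Models

**Corollary 1.** *Let $A$ be compact metric and $S$ Polish, and suppose that $a\mapsto P_a(x)$ is weakly continuous for each $x$. Then the conditions of Theorem 3 hold if and only if $P$ is split. Those of Theorem 4 hold if and only if $P$ has dominated differences.*

*Proof.* Choose a test family of continuous functions. For each $g$ in it, the functions $P[g](\cdot,x)$ lie in the separable space of continuous functions on $A$. By Lemma 1, $P[g]$ is potentially equicontinuous and potentially continuous. ∎

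**Corollary 2.** *Let $S=\mathbb R^k$, let $A$ be its closed unit ball, and let $P_a(x)$ be the law of $x+a+\xi$. If $\xi$ has a density, the conditions of Theorems 3 and 4 hold. Otherwise they all fail.*

*Proof.* If $\xi$ has a density, then $P[B](\cdot,x)$ is continuous on $A$, because translation is continuous in $L^1$. Hence $e_{P[B]}$ is separable.

Otherwise, the law of $\xi$ has a singular part $\mu$ of mass $\theta>0$, carried by a Lebesgue-null Borel set $E$. Suppose that $P$ is split, and take $\epsilon=\theta/2$. One of the rectangles $U\times V$ has positive Lebesgue measure. Let $C$ be its constant.

By Fubini's theorem, $\mu(E+t)=0$ for almost every $t$. So, for any $N$, almost every choice of $a_1,\dots,a_N\in U$ and $x_1,\dots,x_N\in V$ gives points $t_{ij}=a_i+x_j$ with
$$\mu(E+t_{i'j'}-t_{ij})=0\quad\text{whenever }(i',j')\ne(i,j).$$
Let $B_{ij}$ be $E+t_{ij}$ with all the other translates $E+t_{i'j'}$ removed. These sets are disjoint, and $P_{a_i}(x_j)(B_{ij})\ge\theta$. Summing (2) over $i$ and $j$ gives
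$$N^2\theta\le2CN+N^2\theta/2,$$
which is false for large $N$. ∎

**Corollary 3.** *Let $A$ be a compact connected metric space and $S$ a Polish space. Let $P_a(x)=\delta_{\Phi(a,x)}$, where $\Phi$ is Borel and continuous in $a$. Then $d$ is separable for every state reward if and only if only countably many distinct nonconstant maps occur among the $\Phi(\cdot,x)$.*

*Proof.* We use Corollary 1. Suppose that only countably many occur. Take one piece for each nonconstant map, and one for all states at which the map is constant. These pieces are Borel, since the maps can be compared on a countable dense set of actions. Then (5) holds with $C=1$ and $\lambda(x)=\delta_{\Phi(a_0,x)}$, for any fixed $a_0$.

Conversely, let $x,y$ lie in one piece for $\epsilon=\frac12$. If $\Phi(a,x)\ne\Phi(a,y)$, then (5) shows that both points are atoms of $\lambda(x)+\lambda(y)$ of mass at least $1/(2C)$. There are finitely many such atoms. So the open set $\{a:\Phi(a,x)\ne\Phi(a,y)\}$ is also closed, and it is either empty or all of $A$. In the latter case both maps have finite range and are constant. Each piece therefore contributes at most one nonconstant map. ∎

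*Example 1.* On $S=A=[0,1]$, let $P_a(x)=\delta_{\max(a,x)}$, as when stock is raised to a chosen level. This law is split, with a single rectangle, $\lambda(x)=\delta_x$ and $\nu(a)=\delta_a$. By Corollary 3, $d$ is nonseparable for some state reward. Thus Theorems 3 and 4 describe different classes.

*Example 2.* On the same spaces, let $P_a(x)=x\delta_a+(1-x)\delta_x$. Inequality (5) holds on intervals of length $\epsilon$, with $\lambda(x)=\delta_x$ and $C=1$. Hence $d$ is separable for every state reward. The error term is needed: with $\epsilon=0$, two distinct states in one piece would force a finite measure to have uncountably many atoms.

*Example 3.* Let $S=\mathbb R$ and $A=[0,1]$, and let $P_a(x)$ be the centred normal law of variance $(x-a)^2$. This law is jointly weakly continuous, and all its values are absolutely continuous with respect to one finite measure. Yet $P[\{0\}]=1_{\{a=x\}}$. So absolute continuity cannot replace the uniform bounds (2) and (5).

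*Example 4.* On $S=A=[0,1]$, let $P_a(x)$ be $\delta_1$ if $a=x$ and $\delta_0$ otherwise. Both domination conditions hold, but $P[\{1\}]=1_{\{a=x\}}$. So the conditions on $\mathcal G$ cannot be dropped.

### 4.2 Setwise Continuous Models

Stochastic control is commonly developed under one of two sets of hypotheses due to Schäl [5]. Condition (S) asks for setwise continuity in the action alone. Condition (W) asks for joint weak continuity. For fixed topologies, neither implies the other. Lemma 2 shows that the first reduces to the second once the topology on the states may change. We use (W) in the form given in [7], without local compactness of the state space.

**Corollary 4.** *Let $A$ be Polish, and let $\Gamma\subseteq A\times S$ be Borel with nonempty compact sections $A(x)$. Let $P:\Gamma\to\mathbb P(S)$ and $r:\Gamma\to\mathbb R$ be Borel. Suppose that, on each $A(x)$, the function $r(\cdot,x)$ is upper semicontinuous and every $P[B](\cdot,x)$ is continuous. Then, with the topology of $A$ unchanged, $S$ has an admissible topology in which:*

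1. *the correspondence $x\mapsto A(x)$ is upper semicontinuous;*
2. *$r$ is upper semicontinuous on $\Gamma$;*
3. *$P$ is weakly continuous on $\Gamma$.*

*Proof.* Embed $A$ in a compact metric space $\hat A$. A Borel subset of $\hat A\times S$ with compact sections over $S$ becomes closed after refining only the topology of $S$. This follows by applying Theorem 1(3) to its complement.

Apply this to $\Gamma$ and to the sets $\{r\ge q\}$, for $q\in\mathbb Q$, to obtain $\tau_0$. Apply it to the sets $\{P[B]\ge q\}$ and $\{P[B]\le q\}$ to obtain $\tau_B$. Lemma 2, with action space $\hat A$, gives a refinement of $\tau_0$ satisfying 3. Part 2 holds by the choice of $\tau_0$. Part 1 holds because $\Gamma$ is closed and $\hat A$ is compact. ∎

## 5 Conclusions

With finitely many actions, a change of topology gives both continuous kernels and a separable bisimilarity metric. With uncountably many actions these are different properties, and each is characterized by a domination condition together with a condition on countably many test functions. Neither is guaranteed by smoothness of the dynamics. The state and the action must not jointly determine where the singular part of the next state's law lies, in the senses made precise by (2) and (5).

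### 5.1 Related Work

The closest result is the change of topology for countable families in [4], whose authors credit the suggestion to Doberkat and Goubault-Larrecq. Lemma 2 follows their iteration. Proposition 1 is a limiting form of results in [3, 4].

For uncountably many labels, Clerc, Fijalkow, Klin and Panangaden [8] showed that the logical characterization of bisimilarity can fail, and that it holds when transition probabilities are setwise continuous in the label. By Lemma 1, that hypothesis implies the conditions of Theorem 3 in our setting. Examples 1 and 2 violate it for every admissible topology on the actions, since it would make each singleton open. The difference between setwise and weak continuity for fixed topologies is discussed in [9].

Becker and Kechris [10] showed that every Borel action of a Polish group is continuous in some Polish topology. That topology cannot in general be required to make a prescribed Borel reward continuous, which is the requirement studied here. Lecomte [11] gives dichotomies for separating a given pair of relations by countable unions of Borel rectangles. Theorem 3 concerns all the functions $P[B]$ at once, and this is what forces domination. A set-theoretic analogue is Farah's work [12] on maps that depend on a single coordinate on each of finitely many rectangles.

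The proof of Lemma 3 combines two classical methods. The removal of small open sets followed by a Cantor scheme is the method of the open graph dichotomy [13]. The construction of $B$ is a sliding hump argument, as in the theorems of Nikodym, Vitali–Hahn–Saks and Dieudonné [14]. We know of no earlier version of Theorems 3 and 4.

### 5.2 Future Work

Our theorems treat all state rewards at once. A law that fails them can still behave well for particular rewards, as $x+a$ does for Lipschitz ones, and we do not characterize those rewards. The aggregations we obtain are countable. It would be useful to know when they can be taken finite, that is, when $d$ is totally bounded for every state reward.

## References

1. Desharnais, J., Gupta, V., Jagadeesan, R., Panangaden, P.: Metrics for Labelled Markov Processes. Theoretical Computer Science **318**(3) (2004) 323–354
2. van Breugel, F., Worrell, J.: Towards Quantitative Verification of Probabilistic Transition Systems. In: ICALP 2001, Springer (2001) 421–432
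3. Ferns, N., Panangaden, P., Precup, D.: Bisimulation Metrics for Continuous Markov Decision Processes. SIAM Journal on Computing **40**(6) (2011) 1662–1714
4. Ferns, N., Precup, D., Knight, S.: Bisimulation for Markov Decision Processes Through Families of Functional Expressions. In: Horizons of the Mind. Volume 8464 of Lecture Notes in Computer Science, Springer (2014) 319–342
5. Schäl, M.: Average Optimality in Dynamic Programming with General State Space. Mathematics of Operations Research **18**(1) (1993) 163–172
6. Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)
7. Feinberg, E.A., Kasyanov, P.O., Zadoianchuk, N.V.: Average Cost Markov Decision Processes with Weakly Continuous Transition Probabilities. Mathematics of Operations Research **37**(4) (2012) 591–607
8. Clerc, F., Fijalkow, N., Klin, B., Panangaden, P.: Expressiveness of Probabilistic Modal Logics: A Gradual Approach. Information and Computation **267** (2019) 145–163
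9. Saldi, N., Yüksel, S., Linder, T.: Near Optimality of Quantized Policies in Stochastic Control Under Weak Continuity Conditions. arXiv:1410.6985 (2014)
10. Becker, H., Kechris, A.S.: The Descriptive Set Theory of Polish Group Actions. Cambridge University Press (1996)
11. Lecomte, D.: A Separation Result for Countable Unions of Borel Rectangles. Journal of Symbolic Logic **84** (2019)
12. Farah, I.: Dimension Phenomena Associated with βℕ-Spaces. Topology and its Applications **125** (2002) 279–297
13. Feng, Q.: Homogeneity for Open Partitions of Pairs of Reals. Transactions of the American Mathematical Society **339** (1993) 659–684
14. Diestel, J.: Sequences and Series in Banach Spaces. Springer (1984)
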